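# Splice twice: short proofs for the least fixed point flow framework

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short, self-contained proofs of the main theorems in the flow framework of Meyer, Wies, and Wolff, which concerns finite graphs with continuous edge functions over an ω-complete monoid. Frame preservation and soundness of the footprint algorithm both follow from one lemma. Its proof splices a local flow into a global one, once in each direction, and needs neither Bekić's Lemma nor nested fixed points. For distributive edge functions, one induction shows that transfer functions need only be compared on inflows concentrated at a single modified node. When addition is also idempotent, this gives the path replacement principle.

**Keywords:** Separation Logic · Flow Framework · Fixed Point Induction.

## 1 Introduction

The flow framework [6,7] lets separation logic proofs express global properties of a graph as conditions on individual nodes. Meyer, Wies, and Wolff [9] gave it a least fixed point meta theory that supports automatic framing. This paper proves their main theorems by simpler arguments and under no additional assumptions.

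**Background.** A flow graph receives values from its environment and propagates them along its edges. Its *flow* is the least solution of the resulting equations, and its *transfer function* tells what leaves the graph for a given input. Three theorems of [9] justify local reasoning about an update:

- *Frame preservation.* A subgraph can be exchanged for one with the same nodes and inflow, provided their transfer functions agree below that inflow.
- *Soundness.* If the footprint algorithm succeeds, it returns a set of nodes on which the update is such an exchange.
- *Path replacement.* For distributive edge functions and idempotent addition, equality of transfer functions is characterized by a condition on the paths that start in modified nodes.

**Existing proofs.** The obstacle in the first two theorems is feedback: what leaves the updated region may re-enter it. The proofs in [9] eliminate the variables of the region with Bekić's Lemma [2] and compare the resulting nested fixed points. This happens once for each half of frame preservation and once for soundness. The last proof also needs a lemma on restrictions and an induction over the approximants of the outer fixed point. The proof of path replacement goes through an auxiliary condition, full path replacement, and two lemmas about it. The second of these cuts paths and reassembles sets of paths.

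**Contributions.** We derive the first two theorems from a single lemma (Lemma 1). Keep the old flow outside the updated region and recompute the flow inside. The result is a pre-fixed point for the new graph, so the inflow to the region can only have decreased. The transfer functions therefore agree on the new inflow as well, and the same step applies with the two graphs exchanged. Antisymmetry finishes the argument, and the feedback loop is never solved.

We derive path replacement from a statement that mentions neither paths nor idempotence (Lemma 2). This removes the auxiliary condition and the manipulation of path sets. The saving is smaller here, since the original proof is already elementary.

We use no result of [9]. The only outside fact is Kleene's fixed point theorem. Appendices A and B contain the complete proofs.

## 2 Flow Graphs and Their Composition

Apart from some notation, the definitions in this paper are those of [9].

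In a commutative monoid $(\mathbb M,+,0)$, write $m\le n$ if $n=m+o$ for some $o$. We fix a *flow monoid*: $\le$ is a partial order, each ascending sequence $K$ has a least upper bound $\bigsqcup K$, and $n+\bigsqcup K=\bigsqcup(n+K)$. A function is *continuous* if it preserves these bounds, and it is then monotone. Note that $0$ is the least element and that addition is jointly continuous. A countable sum denotes the least upper bound of its finite partial sums. Such sums are monotone and may be regrouped. Functions are added and ordered pointwise.

A *flow graph* $h=(X,E,\mathit{in})$ has a finite set of nodes $X\subseteq\mathbb N$, a continuous label $E_{(x,y)}:\mathbb M\to\mathbb M$ for each edge $(x,y)\in X\times\mathbb N$, and an *inflow* $\mathit{in}:(\mathbb N\setminus X)\times X\to\mathbb M$. For any inflow $a$ and any $\sigma:X\to\mathbb M$, put
$$
a_x\triangleq\sum_{u\notin X}a(u,x),\qquad
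h[a](\sigma)(x)\triangleq a_x+\sum_{u\in X}E_{(u,x)}(\sigma(u)).
$$
The map $h[a]$ is continuous. By Kleene's theorem, $\mathit{fl}(h,a)\triangleq\bigsqcup_n h[a]^n(0)$ is its least fixed point. A *pre-fixed point*, meaning a $\sigma$ with $h[a](\sigma)\le\sigma$, bounds every iterate $h[a]^n(0)$ by monotonicity. This gives Park's induction rule [11]:
$$
h[a](\sigma)\le\sigma\quad\Longrightarrow\quad \mathit{fl}(h,a)\le\sigma. \tag{1}
$$
The *transfer function* is
$$
\mathit{tf}(h)(a)(x,y)\triangleq E_{(x,y)}(\mathit{fl}(h,a)(x))\qquad(x\in X,\ y\notin X).
$$
Both $\mathit{fl}(h,-)$ and $\mathit{tf}(h)$ depend only on $X$ and $E$. The *flow* is $h.\mathit{flow}\triangleq\mathit{fl}(h,\mathit{in})$, and the *outflow* is $h.\mathit{out}\triangleq\mathit{tf}(h)(\mathit{in})$. We say that an edge $(x,y)\in X\times\mathbb N$ *carries* the value $E_{(x,y)}(h.\mathit{flow}(x))$.

**Composition and restriction.** Write $h\mathbin{\#\#}h'$ if the node sets are disjoint and, on each edge from one graph to the other, the sender's outflow equals the receiver's inflow. The graph $h\uplus h'$ then unites the nodes and edges and keeps the inflow that comes from outside both graphs. Write $h\mathbin{\#}h'$ if, moreover,
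$$
(h\uplus h').\mathit{flow}=h.\mathit{flow}\uplus h'.\mathit{flow}.
$$
Exactly in this case, the composition $h*h'\triangleq h\uplus h'$ is defined.

For $Z\subseteq X$, the *restriction* $h|_Z$ consists of the nodes in $Z$ and their outgoing edges. Its inflow on $(u,z)$ is $\mathit{in}(u,z)$ if $u\notin X$. If $u\in X\setminus Z$, it is the value that $(u,z)$ carries in $h$.

## 3 Preserving Frames

The frame rule requires that an updated graph still compose with every frame of the original. The following equivalence guarantees this. We write $f=_a g$ if $f(b)=g(b)$ for all $b\le a$.

**Definition 1.** Flow graphs are *contextually equivalent*, $h_1=_{\mathit{ctx}}h_2$, if they have the same nodes and the same inflow $\mathit{in}$, and $\mathit{tf}(h_1)=_{\mathit{in}}\mathit{tf}(h_2)$.

**Theorem 1 (Frame Preservation, [9, Thm. 1]).** *Let $h_1=_{\mathit{ctx}}h_2$ and let $h$ be a flow graph. Then $h_1\mathbin{\#}h$ and $h_2\mathbin{\#}h$ are equivalent. When they hold, $h_1*h=_{\mathit{ctx}}h_2*h$.*

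The theorem follows from a description of the flow after an update. For graphs $h_1,h_2$ with the same nodes $X$ and labels $E^1,E^2$, the *modified* nodes are
$$
\mathit{odif}\triangleq\{\,x\in X\mid E^1_{(x,y)}\ne E^2_{(x,y)}\text{ for some }y\in\mathbb N\,\}.
$$

**Lemma 1 (Splicing).** *Let $h_1,h_2$ have the same nodes $X$ and the same inflow. Let $\mathit{odif}\subseteq Z\subseteq X$ and $a_1\triangleq h_1|_Z.\mathit{in}$. If $\mathit{tf}(h_1|_Z)=_{a_1}\mathit{tf}(h_2|_Z)$, then*

*(i) $h_2.\mathit{flow}=\mathit{fl}(h_2|_Z,a_1)\uplus (h_1.\mathit{flow})|_{X\setminus Z}$, and*

*(ii) each edge in $(X\times\mathbb N)\setminus(Z\times Z)$ carries the same value in $h_1$ and in $h_2$.*

The lemma does not assume that the two restrictions have the same inflow. This is why it also yields soundness in Sect. 4.1. To prove it, we check that the right-hand side of (i), the *splice*, is a pre-fixed point for $h_2$. Rule (1) then gives $h_2|_Z.\mathit{in}\le a_1$, which permits a second splice in the opposite direction.

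*Example 1.* The second splice is what excludes vanishing flows. Take the monoid $(\{0,1\},\max,0)$, nodes $r,z,y$, inflow $1$ at $r$ only, and $Z=\{r,z\}$. Both graphs label $(z,y)$ and $(y,z)$ with the identity, and $h_1$ also labels $(r,z)$ with it. All other labels are constantly $0$.

The transfer functions of the restrictions agree at $a_1$. The splice is constantly $1$ and solves the equations of $h_2$. Yet the flow of $h_2$ is $0$ at $z$ and $y$. Accordingly, the transfer functions differ at the smaller inflow $h_2|_Z.\mathit{in}$, where the second splice would need them to agree. ∎

## 4 Finding and Checking Footprints

We first treat the algorithm that searches for a footprint, and then the comparison of transfer functions on which it relies. Throughout this section, $h_1$ and $h_2$ have the same nodes $X$.

### 4.1 The Footprint Algorithm

In this subsection, assume also that $h_1.\mathit{in}=h_2.\mathit{in}$.

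**Definition 2.** A set $F\subseteq X$ is a *flow footprint* if $h_1|_F=_{\mathit{ctx}}h_2|_F$ and $h_1|_{X\setminus F}=h_2|_{X\setminus F}$.

For $Z\subseteq X$, let $\mathit{tfail}(Z)$ be the set of $y\in\mathbb N\setminus Z$ such that
$$
\mathit{tf}(h_1|_Z)(a)(z,y)\ne\mathit{tf}(h_2|_Z)(a)(z,y)
$$
for some $z\in Z$ and some $a\le h_1|_Z.\mathit{in}$. The algorithm starts from $\mathit{odif}$ and applies
$$
\mathit{ext}(Z)\triangleq
\begin{cases}
Z\cup\mathit{odif}\cup\mathit{tfail}(Z)&\text{if }\mathit{tfail}(Z)\subseteq X,\\
\top&\text{otherwise,}
\end{cases}
$$
until it reaches a fixed point or fails with $\top$.

**Theorem 2 (Soundness, cf. [9, Thm. 2]).** *Let $h_1,h_2$ have the same nodes $X$ and the same inflow. A set $F\subseteq X$ is a flow footprint if and only if $\mathit{ext}(F)=F$.*

The statement in [9] is the "if" direction for the least fixed point. Ours covers every fixed point other than $\top$, so it applies both to a least one and to the result of the iteration. For the proof, observe that $\mathit{ext}(F)=F$ is the hypothesis of Lemma 1. Part (ii) of the lemma supplies the missing equalities between inflows.

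### 4.2 Replacing Paths

**Distributivity.** A label $f$ is *distributive* if $f(0)=0$ and $f(m+n)=f(m)+f(n)$ for all $m,n$. For $x,y\in X$ and $z\notin X$, let $\mathit{Paths}(x,y,z)$ be the set of sequences $p=x_0\cdots x_k\,z$ with $k\ge0$, all $x_i\in X$, $x_0=x$, and $x_k=y$. This set depends only on $X$, because absent edges have the constant label $0$. Put
$$
E_p\triangleq E_{(x_k,z)}\circ E_{(x_{k-1},x_k)}\circ\dots\circ E_{(x_0,x_1)}.
$$

**Proposition 1 (Closed Form, [9, Thm. 4]).** *If $h$ has distributive labels, then*
$$
\mathit{tf}(h)(a)(y,z)=\sum_{x\in X}\ \sum_{p\in\mathit{Paths}(x,y,z)}E_p(a_x).
$$

**Idempotence.** Addition is *idempotent* if $m+m=m$ for all $m$. In that case, a sum over paths can be bounded one path at a time.

**Definition 3.** *Path replacement of $h_1$ by $h_2$* holds if, for all $x\in\mathit{odif}$, $y\in X$, $z\notin X$, and $p\in\mathit{Paths}(x,y,z)$, some $P\subseteq\mathit{Paths}(x,y,z)$ satisfies $E^1_p\le\sum_{q\in P}E^2_q$.

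**Theorem 3 (Path Replacement Principle, cf. [9, Thm. 5]).** *Let addition be idempotent, and let $h_1,h_2$ have the same nodes and distributive labels. Path replacement of $h_1$ by $h_2$ holds if and only if $\mathit{tf}(h_1)\le\mathit{tf}(h_2)$. Hence the transfer functions are equal if and only if path replacement holds in both directions.*

The reason why modified nodes suffice is independent of idempotence. Let $m@x$ be an inflow with value $m$ on one edge into $x$ and $0$ on all other edges. The choice of the edge does not affect the flow.

**Lemma 2 (Single Sources).** *Let $h_1,h_2$ have the same nodes and distributive labels, over any flow monoid. Then $\mathit{tf}(h_1)\le\mathit{tf}(h_2)$ if and only if*
$$
\mathit{tf}(h_1)(m@x)\le\mathit{tf}(h_2)(m@x)\qquad\text{for all }x\in\mathit{odif},\ m\in\mathbb M. \tag{2}
$$

The proof is by induction on the number of propagation steps. A value at a modified node is covered by (2), and a value at any other node takes the same next step in both graphs. With idempotent addition, Definition 3 is condition (2) written out by Proposition 1.

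**Decreasingness.** A label $f$ is *decreasing* if $f(m)\le m$ for all $m$. A path is *simple* if its nodes are distinct. The remaining theorem of [9] reduces the comparison to these finitely many paths.

**Corollary 1 (Simple Paths, [9, Thm. 6]).** *If addition is idempotent and all labels are distributive and decreasing, then Proposition 1 and Theorem 3 remain true when $\mathit{Paths}(x,y,z)$ is restricted to simple paths throughout.*

## 5 Related Work

The flow framework originates with Krishna, Shasha, and Wies [6]. Krishna, Summers, and Wies [7] developed a version for cancellative monoids. The theorems treated here are due to Meyer, Wies, and Wolff [9], whose proofs are the closest to ours. An earlier form of frame preservation [8, Lemma C.9] also rests on Bekić's Lemma. Their later work [10] handles updates that do change the surrounding flow, and its appendix again uses fixed points parameterized by the flow of the frame. We do not address that extension.

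Two observations from [9] reappear in our proofs. The proof of Lemma 6 there uses the old flow as an upper bound for the approximants of the new one. We obtain this bound from (1) and then use symmetry. The proof of Lemma 8 there uses the fact that a path is unaffected until it meets a modified node. The inductive step of our Lemma 2 is the one-edge form of this fact. The removal of cycles in Corollary 1 is also taken from [9].

Our tools are classical. Rule (1) is due to Park [11], and Ésik [3] studies its completeness. The textbook proof of Bekić's Lemma also assembles pre-fixed points from components [13]. Replacing part of a supersolution by a local solution is familiar from Perron's method for the Dirichlet problem [12]. Expanding a least solution into powers of a matrix, and these into paths, is standard in path algebra [1] and parallels results in data flow analysis [4,5]. Our contribution is the reduction of the theorems of [9] to Lemmas 1 and 2, together with the direct proofs of these lemmas.

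## A Proofs of Section 3

**Proof of Lemma 1.** Put $Y\triangleq X\setminus Z$, $\varphi_i\triangleq h_i.\mathit{flow}$, and $a_i\triangleq h_i|_Z.\mathit{in}$. By the definition of restriction, $\varphi_i|_Z$ is a fixed point of $h_i|_Z[a_i]$. Hence
$$
\mathit{fl}(h_i|_Z,a_i)\le\varphi_i|_Z. \tag{3}
$$
Let $\{i,j\}=\{1,2\}$ and suppose $a_i\le a_1$. We claim that
$$
\varphi_j\ \le\ \sigma\triangleq\mathit{fl}(h_j|_Z,a_i)\uplus\varphi_i|_Y. \tag{4}
$$
By (1), it suffices to show that $\sigma$ is a pre-fixed point of $h_j[\mathit{in}]$. Edges that start in $Y$ have the same labels in both graphs, so under $\sigma$ they deliver the values they carry in $h_i$. Thus $Z$ receives exactly $a_i$, and $\sigma$ satisfies the equations of $h_j$ on $Z$. An edge from $z\in Z$ to $y\in Y$ delivers
$$
E^j_{(z,y)}(\sigma(z))=\mathit{tf}(h_j|_Z)(a_i)(z,y)=\mathit{tf}(h_i|_Z)(a_i)(z,y)\le E^i_{(z,y)}(\varphi_i(z)),
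$$
by $a_i\le a_1$ and (3). So each $y\in Y$ receives at most what it receives in $h_i$, which is $\varphi_i(y)=\sigma(y)$. This proves the claim.

For $i=1$, the claim gives $\varphi_2|_Y\le\varphi_1|_Y$, and hence $a_2\le a_1$. It therefore applies for $i=2$ as well and gives $\varphi_1|_Y\le\varphi_2|_Y$. Thus the flows agree on $Y$, and $a_1=a_2$. Now (3) and (4) yield $\varphi_j|_Z=\mathit{fl}(h_j|_Z,a_1)$ for both $j$, which proves (i).

For (ii), an edge that starts in $Y$ has the same label and source value in both graphs. An edge $(z,y)$ with $z\in Z$ and $y\notin Z$ carries $\mathit{tf}(h_j|_Z)(a_1)(z,y)$ in $h_j$, and this value does not depend on $j$. ∎

**Proof of Theorem 1.** Since $=_{\mathit{ctx}}$ is symmetric, we may assume $h_1\mathbin{\#}h$. The graphs $h_1$ and $h_2$ have the same nodes $Z$, the same inflow, and the same outflow, so $h_2\mathbin{\#\#}h$. The graphs $g_i\triangleq h_i\uplus h$ differ only in edges that start in $Z$, and $g_i|_Z$ has the nodes and edges of $h_i$.

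By $h_1\mathbin{\#}h$, the edges from $h$ into $Z$ carry in $g_1$ the values given by $h.\mathit{out}$, and these match $h_1.\mathit{in}$. Hence $g_1|_Z.\mathit{in}=h_1.\mathit{in}=h_2.\mathit{in}$. Lemma 1(i) gives $g_2.\mathit{flow}=h_2.\mathit{flow}\uplus h.\mathit{flow}$, that is, $h_2\mathbin{\#}h$.

Next, let $b\le g_1.\mathit{in}$, and let $g_i^b$ be $g_i$ with inflow $b$. As $g_1.\mathit{flow}$ is a pre-fixed point of $g_1[b]$, rule (1) gives $g_1^b.\mathit{flow}\le g_1.\mathit{flow}$. Hence $g_1^b|_Z.\mathit{in}\le h_1.\mathit{in}$, and Lemma 1 applies to $g_1^b$ and $g_2^b$. By (ii) their outflows are equal, that is, $\mathit{tf}(g_1)(b)=\mathit{tf}(g_2)(b)$. ∎

## B Proofs of Section 4

**Proof of Theorem 2.** The set $\mathit{tfail}(F)$ is disjoint from $F$. So $\mathit{ext}(F)=F$ says that $\mathit{odif}\subseteq F$ and $\mathit{tfail}(F)=\emptyset$. These are the hypotheses of Lemma 1 for $Z=F$, and every footprint satisfies them by definition.

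Conversely, they give all of Definition 2 except that the inflows of $h_i|_F$ and of $h_i|_{X\setminus F}$ are independent of $i$. These inflows consist of the common external inflow and the values carried between $F$ and $X\setminus F$. The latter agree by Lemma 1(ii). ∎

**Proof of Proposition 1.** For $v:X\to\mathbb M$, $y\in X$, and $z\notin X$, define
$$
(Av)(y)\triangleq\sum_{x\in X}E_{(x,y)}(v(x)),\qquad (Ov)(y,z)\triangleq E_{(y,z)}(v(y)).
$$
Both maps are continuous and preserve finite sums. With $v(x)\triangleq a_x$ we have $h[a](\sigma)=v+A\sigma$, so $h[a]^n(0)=\sum_{k<n}A^kv$. Applying $O$ and passing to the limit gives
$$
\mathit{tf}(h)(a)=Tv,\qquad\text{where }T\triangleq\sum_{k\ge0}OA^k.
$$
By distributivity, $(OA^kv)(y,z)$ is the sum of $E_p(v(x_0))$ over all paths $p=x_0\cdots x_k\,z$ with $x_k=y$. Summing over $k$ proves the proposition. ∎

**Proof of Lemma 2.** Necessity of (2) is immediate. Assume (2), and let $A_i,O_i,T_i$ be the above maps for $h_i$. Put $S_n\triangleq\sum_{k<n}O_1A_1^k$. It suffices to show $S_n\le T_2$ for all $n$, which we do by induction from $S_0=0$.

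Both $S_{n+1}$ and $T_2$ preserve finite sums, so we need only compare them on vectors $v$ that vanish outside one node $x$. If $x\in\mathit{odif}$, then $S_{n+1}v\le T_1v\le T_2v$ by (2). Otherwise $O_1v=O_2v$ and $A_1v=A_2v$, and the induction hypothesis gives
$$
S_{n+1}v=O_1v+S_nA_1v\le O_2v+T_2A_2v=T_2v.\qquad ∎
$$

**Proof of Theorem 3.** By Proposition 1 and $E^i_p(0)=0$, condition (2) says that
$$
\sum_{p\in\mathit{Paths}(x,y,z)}E^1_p\ \le\sum_{q\in\mathit{Paths}(x,y,z)}E^2_q
\qquad\text{for all }x\in\mathit{odif},\ y\in X,\ z\notin X.
$$
With idempotent addition, $m,n\le o$ implies $m+n\le o+o=o$. Every countable sum is thus the least upper bound of its terms. So the inequality holds if and only if each $E^1_p$ lies below the right-hand side. This is Definition 3, in which $P$ can always be enlarged to all of $\mathit{Paths}(x,y,z)$. Lemma 2 concludes the proof. ∎

**Proof of Corollary 1.** Suppose a path $p$ has $x_r=x_s$ with $r<s$. Deleting $x_{r+1},\dots,x_s$ keeps it in $\mathit{Paths}(x,y,z)$. It also removes a decreasing factor from a composition of monotone maps, so it can only increase $E_p$. Every path is therefore dominated by a simple one.

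Since sums are least upper bounds, Proposition 1 holds for simple paths. The proof of Theorem 3 then applies unchanged. ∎
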